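\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\ham}{\mathsf{ham}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\KMFL}{\textsc{$k$-median Facility Location}}
\newcommand{\SC}{\textsc{Set Cover}}
\newcommand{\ME}{\textsc{Message Exchange}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\parbox{0.93\textwidth}{#1\\[2pt]
\emph{Input:} #2\\[2pt]\emph{Task:} #3}}\end{center}}

\title{Beating $2^n$ for Set Cover and for $k$-Median Facility Location\\ with Bounded Integer Distances}
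\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \KMFL{} we choose $k$ out of $m$ candidate centers so as to minimize the total distance from $n$ clients to their nearest chosen centers. Fomin, Golovach, Inamdar, Purohit and Saurabh solved this problem in time $2^n(mn)^{\Oh(1)}$ for polynomially bounded integer distances, and showed that any smaller base would carry over to \SC. The Set Cover Conjecture has recently been refuted, but the algorithms that refute it need small sets. For sets and clusters of unrestricted size, the base has remained $2$.

We show that every base larger than $1$ can be achieved. For each fixed $\eps>0$, we solve \KMFL{} with integer distances at most $W$ in deterministic time $2^{\eps n}(mn)^{c_\eps}W^{\Oh(1)}$, where $c_\eps$ depends only on $\eps$. The running time is $2^{o(n)}$ when $m$ and $W$ are $2^{o(n)}$. The triangle inequality is not needed. In particular, \SC{} with $n$ elements and $m$ sets of arbitrary sizes can be solved in time $2^{\eps n}(mn)^{c_\eps}$, and the Log-Set Cover Conjecture is false. Moreover, continuous Euclidean $k$-means on $n$ points with polynomially bounded integer coordinates can be solved in time $2^{o(n)}$ in dimension $o(n/\log n)$, for every $k$. The proofs are self-contained.
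\end{abstract}

\section{Introduction}\label{sec:intro}

Many clustering tasks come with a list of permitted centers, and this list may be far longer than the list of points to be clustered. We study the exact complexity of the basic problem of this kind as a function of the number of points.

\defproblem{\KMFL}
{A set $X$ of $n$ clients, a set $F$ of $m$ candidate centers, distances $d\colon X\times F\to\{0,1,\dots,W\}$, and a positive integer $k$.}
{Find a set $C\subseteq F$ of at most $k$ centers that minimizes $\sum_{x\in X}\min_{f\in C}d(x,f)$.}

We do not require $d$ to be a metric. The definition therefore includes the $k$-means objective, by squaring the distances. It also includes \SC, where the clients are the elements, the centers are the sets, and $d(x,f)$ is $0$ if $x\in f$ and $1$ otherwise.

Fomin, Golovach, Inamdar, Purohit and Saurabh~\cite{FGIPS} gave a $1.89^n n^{\Oh(1)}$ time algorithm for the case $F=X$. For general $F$ and polynomially bounded $W$, they obtained time $2^n(mn)^{\Oh(1)}$ by fast subset convolution~\cite{BHKK}. They also proved that the base $2$ is optimal under the Set Cover Conjecture of Cygan et al.~\cite{Cygan}. For a long time, smaller bases for \SC{} were known only in special cases, such as sets of bounded size~\cite{Koivisto} and solutions with linearly many sets~\cite{Nederlof}, or under the asymptotic rank conjecture~\cite{BK,Pratt}.

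In late 2026, OpenAI and Anthropic announced algorithms refuting the Exponential Time Hypothesis (ETH); see the accounts in~\cite{BFX,KKN}. The Set Cover Conjecture was then refuted by Chen, Mao and Zhang~\cite{CMZ} and by Koana, Kumabe and Nederlof~\cite{KKN}, through sparsification lemmas for instances with small sets. The algorithm of~\cite{KKN} is subexponential for sets of size $o(\sqrt{\log n})$, and a weighted version for the same range appears in~\cite{Ring}. These results do not reach the Log-Set Cover Conjecture of Krauthgamer and Trabelsi~\cite{KT}, which asserts that for every $\eps>0$, instances with sets of size $\Oh(\eps^{-1}\log n)$ cannot be solved in time $2^{(1-\eps)n}$ times a polynomial. Nor do they apply to facility location, where clusters have all sizes. So the lower bound of~\cite{FGIPS} has lost its hypothesis, but to our knowledge the corresponding upper bound has not been improved. Our main result lowers its base to any constant above $1$.

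\begin{theorem}\label{thm:main}
\KMFL{} with integer distances at most $W$ can be solved exactly and deterministically in time
\begin{enumerate}
\item[(i)] $2^{\eps n}(mn)^{c_\eps}W^{\Oh(1)}$ for every fixed $\eps>0$, where $c_\eps$ depends only on $\eps$;
\item[(ii)] $2^{o(n)}$, if $\log(mW)=o(n)$;
\item[(iii)] $2^{\Oh(n(\log\log n)^2/(\log n)^{1/4})}$, if $\log(mW)\le n^{1-\delta}$ for a fixed $\delta>0$.
\end{enumerate}
\end{theorem}

Our constant $c_\eps$ is exponential in a polynomial of $1/\eps$. Some dependence on $\eps$ is to be expected: \SC{} has a $2^{o(n)}(n+m)^{\Oh(1)}$ time algorithm, with one fixed polynomial, if and only if $\mathsf{FPT}=\mathsf{W[1]}$~\cite{FPTW}.

Theorem~\ref{thm:main} follows from a statement about min-sum subset convolutions with many factors, in which the cost of a part is an arbitrary function of that part. Throughout the paper,
\[
\theta(h)=h^{-1/4}\log^2 h .
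\]

\begin{theorem}\label{thm:conv}
Let $K=2^h$ for an integer $h\ge4$, and let $X$ be a set of $n\ge K^4$ elements. Suppose we are given the tables of $K$ functions $c_1,\dots,c_K$, each mapping the subsets of $X$ of size at most $2n/K$ to $\{0,\dots,W\}\cup\{\infty\}$. Then a partition $(Y_1,\dots,Y_K)$ of $X$ into such subsets that minimizes $\sum_i c_i(Y_i)$ can be found deterministically in time $2^{\Oh(\theta(h)n)}W^{\Oh(1)}$.
\end{theorem}

Here is the idea. Think of $K$ \emph{senders}, of which the $i$th chooses the part $Y_i$. Split $X$ into $K$ blocks and give each block to a \emph{receiver}. Every sender tells every receiver which elements of that receiver's block it has taken, and the receiver checks that its block is partitioned. Naming an element costs about $\log K=h$ bits, so both the choices and the messages have $\Theta(nh)$ bits in total. This factor $h$ is the obstacle. The reported running time for satisfiability saves about the square root of a logarithm in the exponent~\cite{BFX}, and a saving of $\sqrt h$ would leave us above $2^n$.

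We treat choices and messages separately. A container argument reduces the choices to $B=\Oh(n\log h)$ bits, although it does nothing to shorten the messages. We then show that an exchange with $B$ choice bits and $N$ message bits can be solved with exponent
\[
\Oh\bigl(Bh^{-1/4}\log h+N/h^2\bigr),
\]
so that message bits are much cheaper than choice bits (Theorem~\ref{thm:exchange}). To prove this, we place the senders and receivers on the cube $\{0,1\}^h$. After a short linear sketch of the messages has been guessed, each receiver can compute its input from the senders within Hamming distance about $\sqrt h$. Now sort the cube into levels by the distance from a vertex $a$. For almost every $a$, a given dependency spans only about $h^{1/4}$ levels, and so few levels contain only about an $h^{-1/4}$ fraction of the senders. If one vertex $a$ worked for all dependencies, dynamic programming over the levels would finish the job. We cannot expect such a vertex, but polynomial interpolation lets us combine all of them while allowing each only a few exceptional dependencies. The states of the dynamic program consist of choices, never of messages.

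Theorem~\ref{thm:main} has the following consequences. In \textsc{$k$-supplier}, the objective is the largest distance from a client to its nearest chosen center.

\begin{corollary}\label{cor:sc}
For every fixed $\eps>0$, \SC{} on $n$ elements and \textsc{$k$-supplier} with $n$ clients and arbitrary rational distances can be solved deterministically in time $2^{\eps n}$ times a polynomial in the input size, whose degree depends on $\eps$. \SC{} with $2^{o(n)}$ sets can be solved in time $2^{o(n)}$. In particular, the Log-Set Cover Conjecture is false.
\end{corollary}

For sets of constant size, the bound of~\cite{KKN} is better than ours. What we gain is that the sizes are unrestricted and that $m$ may be almost exponential. The latter makes the theorem applicable to continuous Euclidean $k$-means, where centers may be placed anywhere in $\mathbb R^D$. The classical algorithm for this problem takes $n^{\Oh(kD)}$ operations~\cite{IKI}. For unrestricted $k$, Tan~\cite{Tan} recently obtained subexponential time for rational inputs in dimension $D=(\log n)^{o(1)}$; see also~\cite{Blessing}. For polynomially bounded integer coordinates we reach almost linear dimension.

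\begin{corollary}\label{cor:means}
Continuous Euclidean $k$-means on $n$ points of $\{-\Lambda,\dots,\Lambda\}^D$ can be solved exactly and deterministically in time $2^{o(n)}$, for every $k$, provided that $D\log(n\Lambda)=o(n)$.
\end{corollary}

Several ingredients come from earlier work. Lemma~\ref{lem:container} is the sparsification argument of~\cite{CMZ,KKN}, applied to a few large parts in place of many small sets. Lemma~\ref{lem:local} adapts the proof by Alman and Williams~\cite{AW} that the Walsh--Hadamard matrix is not rigid, and the use of a low-rank correction to remove long dependencies goes back to Valiant~\cite{Valiant}. Theorem~\ref{thm:main} itself contradicts ETH, so it belongs to the development started by the announcements mentioned above, although our proofs do not invoke them. We know them only through the accounts in~\cite{BFX,HM,KKN}. The formulation in terms of savings on cliques in~\cite{HM} suggested our all-to-all exchange. Lemma~\ref{lem:local} and the use of interpolation may well have counterparts in those works, and we claim no priority for them. The point of Theorem~\ref{thm:exchange} is that it charges choices and messages at different rates.

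We prove Theorem~\ref{thm:main} from Theorem~\ref{thm:conv} in Section~\ref{sec:main}, Theorem~\ref{thm:conv} from Theorem~\ref{thm:exchange} in Section~\ref{sec:conv}, and Theorem~\ref{thm:exchange} in Section~\ref{sec:exchange}. The corollaries are proved in Section~\ref{sec:cor}. We leave open whether $W^{\Oh(1)}$ can be replaced by $(\log W)^{\Oh(1)}$, and whether Corollary~\ref{cor:means} extends to dimension $n$. We also do not settle the question from~\cite{FGIPS} of a $(2-\eps)^m(mn)^{\Oh(1)}$ time algorithm, which concerns the number of centers.

\section{Preliminaries}\label{sec:prelim}

We write $[r]=\{1,\dots,r\}$, and $\log$ is the binary logarithm. We assume that $n,m,W\ge2$. Partitions are ordered and may have empty parts. The minimum over an empty set is $\infty$. The constants hidden in Theorems~\ref{thm:conv} and~\ref{thm:exchange} are absolute.

For an integer $h\ge4$, let $Q=\{0,1\}^h$ and $K=|Q|=2^h$; note that $K\ge h^2$. We identify $Q$ with $[K]$ when convenient. The Hamming distance on $Q$ is denoted by $\ham$.

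We use three standard estimates. First, $\binom hl\le K/\sqrt h$ for all $l$. Second, for real $0<\sigma\le n$, an $n$-element set has at most $(en/\sigma)^\sigma$ subsets of size at most $\sigma$. Third, if $S$ is a sum of $r$ independent random variables, each confined to an interval of length $c$, then Hoeffding's inequality gives $\Pr[|S-\mathbb ES|>u]\le2\exp(-2u^2/(rc^2))$.

Every function $g\colon\{0,1\}^r\to\{0,1\}$ agrees with a unique multilinear polynomial, its \emph{multilinear extension}. This polynomial has integer coefficients of absolute value at most $2^r$ and is computable in time $2^{\Oh(r)}$. If $G$ is multilinear and $\partial_I$ denotes the partial derivative with respect to all variables in $I$, then
\begin{equation}\label{eq:taylor}
G(y'+y'')=\sum_I(\partial_IG)(y')\prod_{u\in I}y''_u ,
\end{equation}
where $I$ ranges over all sets of variables.

Finally, we use Hermite interpolation. For distinct integers $t_1,\dots,t_K$, a polynomial in $\mathbb Q[t]$ of degree less than $K(q+1)$ is determined by its residues modulo $(t-t_a)^{q+1}$, $a\in[K]$. It can be recovered from them in polynomial time by solving a linear system.

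\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

There can be only a few large clusters, and we guess their centers. The clients of these clusters can then be distributed freely, so the whole solution splits into $K$ small groups. Fix $h\ge4$ with $K^4\le n$. We may assume that $k\le n$.

\head{Algorithm.} Try every set $C_0\subseteq F$ with $|C_0|\le\min\{k,K\}$. For $Y\subseteq X$ and $0\le r\le k$, define
\[
\cost_r(Y)=\min_{C\subseteq F,\ |C|\le r}\ \sum_{x\in Y}\ \min_{f\in C_0\cup C}d(x,f).
\]
The values $\cost_0(Y)$ are immediate, and for $r\ge1$ we have
\begin{equation}\label{eq:dp}
\cost_r(Y)=\min_{Y'\subseteq Y,\ f\in F}\Bigl(\cost_{r-1}(Y\setminus Y')+\sum_{x\in Y'}d(x,f)\Bigr).
\end{equation}
Compute these values, together with sets $C$ attaining them, for all $Y$ of size at most $2n/K$. The finite ones are at most $nW$. Next, try all nonnegative integers $r_1,\dots,r_K$ with $\sum_ir_i\le k-|C_0|$, and apply Theorem~\ref{thm:conv} with $c_i=\cost_{r_i}$. For the cheapest partition found in all trials, return the union of $C_0$ and the $K$ corresponding sets of centers.

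\begin{lemma}\label{lem:correct}
The algorithm returns an optimal solution.
\end{lemma}

\begin{proof}
The returned set has at most $|C_0|+\sum_ir_i\le k$ centers, and its cost is at most $\sum_i\cost_{r_i}(Y_i)$. It suffices to show that in some trial this sum can be made at most the optimum.

Fix an optimal solution and assign each client to a nearest center. Call a cluster \emph{large} if it has more than $n/K$ clients, and let $C_0$ consist of the centers of the large clusters. Then $|C_0|\le\min\{k,K\}$. Divide $X$ into \emph{pieces}: each nonempty cluster that is not large is one piece, and each client of a large cluster is a piece by itself. All pieces have size at most $n/K$. Add pieces to a group until it has at least $n/K$ clients, and then start the next group. This produces at most $K$ nonempty groups, each of size at most $2n/K$. Pad them with empty groups to obtain $Y_1,\dots,Y_K$.

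Let $r_i$ be the number of pieces in $Y_i$ that are clusters of the first kind. Then $\sum_ir_i\le k-|C_0|$, and $\cost_{r_i}(Y_i)$ is at most what the clients of $Y_i$ pay in the optimal solution.
\end{proof}

\head{Running time.} There are at most $(m+1)^K(n+1)^K$ trials. For each $C_0$, evaluating~\eqref{eq:dp} takes time $2^{\Oh(hn/K)}(mn\log W)^{\Oh(1)}$. Since $K\le n^{1/4}$ and $\theta(h)\ge(\log n)^{-1/4}$, the total is
\begin{equation}\label{eq:total}
2^{\Oh(\theta(h)n)}\,m^{\Oh(K)}\,W^{\Oh(1)}.
\end{equation}

For (i), choose a constant $h$ for which the first factor is at most $2^{\eps n}$. If $n<K^4$, then $n$ is bounded by a constant, and we instead apply~\eqref{eq:dp} with $C_0=\emptyset$ to all subsets of $X$.

For (ii) and (iii), choose $h=\lfloor\frac14\log(n/\log m)\rfloor$, which is at least $4$ for large $n$. Then $K^4\le n$ and $K\log m\le n/K^3$, so the first factor of~\eqref{eq:total} absorbs the second. In case (ii) we have $h\to\infty$, and in case (iii) we have $h=\Theta(\log n)$. In both cases $W^{\Oh(1)}$ is within the claimed bound. This proves Theorem~\ref{thm:main}. \qed

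\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

We reduce to the following problem, which has one sender and one receiver at every vertex of $Q$.

\defproblem{\ME}
{Integers $h\ge4$ and $b,\lambda\ge1$. For each sender $i\in Q$, a list $\mathcal L_i$ of at most $2^b$ choices, weights $\wt_i\colon\mathcal L_i\to\{0,\dots,W\}$, and messages $\mu_{ij}\colon\mathcal L_i\to\{0,1\}^\lambda$ for $j\in Q$. For each receiver $j\in Q$, the truth table of a test $g_j\colon(\{0,1\}^\lambda)^Q\to\{0,1\}$.}
{A \emph{selection} $s\in\prod_i\mathcal L_i$ has weight $\sum_i\wt_i(s_i)$. It is \emph{accepted} if $g_j\bigl((\mu_{ij}(s_i))_{i\in Q}\bigr)=1$ for all $j$. Count the accepted selections of each weight.}

We call $B=Kb$ the number of \emph{choice bits} and $N=K^2\lambda$ the number of \emph{message bits}. The next theorem is proved in Section~\ref{sec:exchange}.

\begin{theorem}\label{thm:exchange}
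\ME{} can be solved deterministically in time
\[
2^{\Oh(Bh^{-1/4}\log h\,+\,N/h^2)}\,(BNW)^{\Oh(1)}.
\]
\end{theorem}

Consider an instance of Theorem~\ref{thm:conv}, and put $\sigma=2n/K$. An \emph{option} is a pair $(i,Y)$ with $i\in Q$, $|Y|\le\sigma$ and $c_i(Y)<\infty$. We regard a partition of finite cost as a set of $K$ options. We first bound the number of choice bits.

\begin{lemma}\label{lem:container}
In time $2^{\Oh(n/h)}(\log W)^{\Oh(1)}$ one can list $2^{\Oh(n/h)}$ sets of options, called \emph{containers}, each of size $2^{\Oh((n/K)\log h)}$. If a partition of finite cost exists, then some container includes a partition of minimum cost.
\end{lemma}

\begin{proof}
A \emph{packing} is a set of options with distinct indices and pairwise disjoint sets. Its \emph{shape} is the pair formed by its set of indices and the union of its sets. Fix a total order on the subsets of $X$. Order the packings of each shape by cost, and break ties by comparing the sets at the smallest index where the two packings differ. Call the first packing of each shape \emph{canonical}. Every subset of a canonical packing is canonical, because replacing it by an earlier packing of the same shape would make the whole packing earlier.

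Let $\kappa=\lceil K/h^2\rceil$, so that $2n/h^2\le\sigma\kappa\le4n/h^2$. Let $\mathcal P$ be the family of canonical packings with $\kappa$ options. There are at most $K(eK/2)^\sigma=2^{\Oh(h\sigma)}$ options. We can therefore compute $\mathcal P$ by inspecting all $2^{\Oh(h\sigma\kappa)}=2^{\Oh(n/h)}$ sets of $\kappa$ options. Since a member of $\mathcal P$ is determined by its shape,
\[
|\mathcal P|\le K^\kappa\Bigl(\frac{en}{\sigma\kappa}\Bigr)^{\sigma\kappa}<\beta^\kappa,
\qquad\text{where }\beta=K(2h^2)^{\lceil\sigma\rceil}.
\]

For a set $\Phi$ of options, let $\deg(\Phi)$ be the number of members of $\mathcal P$ that include $\Phi$. For every $\Phi$ with $\deg(\Phi)\ge1$, output the container
\[
\mathcal C(\Phi)=\{\omega:\ \deg(\Phi\cup\{\omega\})\ge\deg(\Phi)/\beta\}.
\]
There are at most $2^\kappa|\mathcal P|=2^{\Oh(n/h)}$ such sets $\Phi$, and each container is computed by a scan of $\mathcal P$. The sum of $\deg(\Phi\cup\{\omega\})$ over all options $\omega$ equals $\kappa\deg(\Phi)$. Hence $|\mathcal C(\Phi)|\le\kappa\beta=2^{\Oh((n/K)\log h)}$, where we used $h\le n/K$.

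Suppose that a partition of finite cost exists, and let $M$ be the canonical packing of shape $(Q,X)$. It is a partition of minimum cost. All its subsets of size $\kappa$ lie in $\mathcal P$, so $\deg(\Phi)\ge1$ whenever $\Phi\subseteq M$ and $|\Phi|\le\kappa$. Start with $\Phi=\emptyset$, and as long as some option of $M$ is missing from $\mathcal C(\Phi)$, add one such option to $\Phi$. The option is new, since $\Phi\subseteq\mathcal C(\Phi)$, and adding it divides the degree by more than $\beta$. After $\kappa$ steps we would have $1\le\deg(\Phi)\le|\mathcal P|/\beta^\kappa<1$. So the process stops earlier, with $M\subseteq\mathcal C(\Phi)$.
\end{proof}

Next we divide $X$ among the receivers so that all messages are short.

\begin{lemma}\label{lem:hash}
In time $2^{\Oh(\log^2n)}$ one can list partitions $(X_j)_{j\in Q}$ of $X$ with the following property. For any sets $Y_i\subseteq X$, $i\in Q$, of size at most $\sigma$, some listed partition satisfies $|Y_i\cap X_j|\le4n/K^2$ for all $i,j$.
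\end{lemma}

\begin{proof}
Identify $X$ with a subset of $\mathbb F_2^{\lceil\log n\rceil}$. For every affine map from this space to $\mathbb F_2^h$, list the partition of $X$ into its fibers. Under a uniformly random affine map, the images of the elements are uniform and pairwise independent. So the mean and the variance of $|Y_i\cap X_j|$ are at most $2n/K^2$. By Chebyshev's inequality, $|Y_i\cap X_j|$ exceeds $4n/K^2$ with probability at most $K^2/(2n)$. The sum of these probabilities over all pairs $(i,j)$ is at most $K^4/(2n)<1$.
\end{proof}

\head{Construction of the instances.} The number of subsets of $X$ of size at most $4n/K^2$ is at most $(eK^2/4)^{4n/K^2}\le2^{8hn/K^2}$. Give them distinct codes of $\lambda=\lceil8hn/K^2\rceil$ bits. For every container $\mathcal C$ and every partition $(X_j)$ from Lemma~\ref{lem:hash}, build an instance of \ME{} as follows.
\begin{itemize}
\item The list $\mathcal L_i$ consists of the sets $Y$ with $(i,Y)\in\mathcal C$ and $|Y\cap X_j|\le4n/K^2$ for all $j$. We put $\wt_i(Y)=c_i(Y)$.
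\item The message $\mu_{ij}(Y)$ is the code of $Y\cap X_j$.
\item The test $g_j$ accepts if its $K$ arguments are codes of sets that form a partition of $X_j$.
\end{itemize}
A selection is accepted exactly when it is a partition of $X$, and its weight is then the cost of that partition. By Lemmas~\ref{lem:container} and~\ref{lem:hash}, if the optimum is finite, some instance has an optimal partition among its selections. The least weight of an accepted selection over all instances is therefore the optimum. If no selection is accepted, every partition has infinite cost and we return any of them.

To recover an optimal partition, take an instance attaining the optimum. For each sender in turn, replace its list by a single choice for which an accepted selection of optimal weight still exists. This takes at most $K2^b$ further calls to Theorem~\ref{thm:exchange}.

\head{Running time.} There are $2^{\Oh(n/h)}$ instances, and each is built in time $2^{\Oh(hn/K)}(\log W)^{\Oh(1)}$. By Lemma~\ref{lem:container} we may take $b=\Oh((n/K)\log h)$. Thus
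\[
B=\Oh(n\log h)\qquad\text{and}\qquad N\le8hn+K^2\le9hn .
\]
The exponent in Theorem~\ref{thm:exchange} is then $\Oh(nh^{-1/4}\log^2h+n/h)=\Oh(\theta(h)n)$. This proves Theorem~\ref{thm:conv}. \qed

\section{An Algorithm for Message Exchange}\label{sec:exchange}

In this section we prove Theorem~\ref{thm:exchange}. We first make the receivers depend only on nearby senders. We then express the answer by interpolation in terms of $K$ residues, one for each vertex of the cube, and compute each residue by dynamic programming. The parameters are
\[
\rho=\lceil4\sqrt{h\ln h}\,\rceil,\qquad w=\lceil4\sqrt{\rho\ln h}\,\rceil,\qquad\eta=2h^{-8}.
\]
Note that $w=\Oh(h^{1/4}\log h)$.

Delivering the messages amounts to transposing an array. Let $A$ be the linear map on $\mathbb Q^{Q\times Q}$ given by $(Ax)(j,i)=x(i,j)$. Up to an error of low rank, it can be replaced by a map that changes the first index only slightly.

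\begin{lemma}\label{lem:local}
In time $K^{\Oh(1)}$ one can compute rational matrices $L,R,V$ with $A=L+RV$ such that
\begin{enumerate}
\item[(a)] the entry of $L$ in row $(j,j')$ and column $(i,i')$ is zero whenever $\ham(i,j)>\rho$;
\item[(b)] $V$ has $r\le\eta K^2$ rows, its entries lie in $\{-1,0,1\}$, and each row has at most $K$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\in[h]$, let $\tau_l$ be the permutation matrix that exchanges the $l$th bit of the first index with the $l$th bit of the second. Then $A=\tau_1\cdots\tau_h$. Put $H=\sum_l(\mathrm{Id}-\tau_l)/2$.

View $\mathbb Q^{Q\times Q}$ as the tensor product of $h$ copies of $\mathbb Q^{\{0,1\}\times\{0,1\}}$, one for each bit position. In each copy take the orthogonal basis
\[
e_{00},\qquad e_{11},\qquad e_{01}+e_{10},\qquad e_{01}-e_{10}.
\]
Exchanging the two bits fixes the first three vectors and negates the fourth. The tensor products of these vectors form an orthogonal basis of $\mathbb Q^{Q\times Q}$. Each basis vector $v$ has entries in $\{-1,0,1\}$, of which at most $2^h=K$ are nonzero. If $v$ has $\nu(v)$ factors of the fourth kind, then
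\[
Hv=\nu(v)\,v\qquad\text{and}\qquad Av=(-1)^{\nu(v)}v .
\]
Call $v$ \emph{exceptional} if $|\nu(v)-h/4|>\rho/2$. For a uniformly random basis vector, $\nu(v)$ is binomial with parameters $h$ and $1/4$. By Hoeffding's inequality, the fraction of exceptional vectors is at most $2\exp(-\rho^2/(2h))\le\eta$.

At most $\rho+1$ integers $\nu$ satisfy $|\nu-h/4|\le\rho/2$. Let $\pi$ be the interpolating polynomial with $\pi(\nu)=(-1)^\nu$ at these integers, and put $L=\pi(H)$. Since $\deg\pi\le\rho$, the matrix $L$ is a linear combination of products of at most $\rho$ matrices $\tau_l$. This gives (a). Moreover, $A-L$ annihilates every basis vector that is not exceptional, so
\[
A-L=\sum_{v\text{ exceptional}}\frac{(-1)^{\nu(v)}-\pi(\nu(v))}{v^{\mathsf T}v}\;v\,v^{\mathsf T}.
\]
Let the rows of $V$ be the exceptional vectors, and let the columns of $R$ be the same vectors multiplied by the displayed coefficients. This gives (b).
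\end{proof}

For $a\in Q$, call a pair $(i,j)\in Q\times Q$ \emph{$a$-long} if $|\ham(a,i)-\ham(a,j)|>w$.

\begin{lemma}\label{lem:long}
If $\ham(i,j)\le\rho$, then $(i,j)$ is $a$-long for at most $\eta K$ vertices $a$.
\end{lemma}

\begin{proof}
For uniformly random $a$, the difference $\ham(a,i)-\ham(a,j)$ is a sum of $\ham(i,j)$ independent uniform signs. Its absolute value exceeds $w$ with probability at most $2\exp(-w^2/(2\rho))\le\eta$.
\end{proof}

\head{Guessing a sketch.} Let $\mathcal I=Q\times Q\times[\lambda]$ be the set of \emph{positions}, so $|\mathcal I|=N$. The \emph{owner} $o(u)$ of a position $u$ is its first coordinate. We apply the matrices of Lemma~\ref{lem:local} separately for each value of the last coordinate.

For $s_i\in\mathcal L_i$, define $x_i(s_i)\in\{0,1\}^{\mathcal I}$ as follows. Its entry at $(i,j,p)$ is the $p$th bit of $\mu_{ij}(s_i)$, and its entries at positions not owned by $i$ are zero. For a selection $s$, put $x(s)=\sum_ix_i(s_i)$. The input of receiver $j$ consists of the entries of $Ax(s)$ at the positions owned by $j$.

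Introduce a variable $y_u$ for each position $u$. Let $\tilde g_j$ be the multilinear extension of $g_j$, written in the variables owned by $j$, and put $G=\prod_j\tilde g_j$. The factors have disjoint sets of variables, so $G$ is multilinear. The value $G(Ax(s))$ is $1$ if $s$ is accepted and $0$ otherwise.

The \emph{sketch} of $s$ is $Vx(s)$. By Lemma~\ref{lem:local}(b), it belongs to the set $\mathcal Z=\{-K,\dots,K\}^{r\lambda}$, and
\begin{equation}\label{eq:sketches}
|\mathcal Z|\le(2K+1)^{\eta N}=2^{\Oh(N/h^7)}.
\end{equation}
We record weights and sketches with formal variables. Let $\xi$ be one variable, let $\zeta$ be a vector of $r\lambda$ variables, and define the Laurent monomial
\[
f_i(s_i)=\xi^{\wt_i(s_i)}\,\zeta^{Vx_i(s_i)} .
\]
For $z\in\mathcal Z$, put
\[
P_z=\sum_s\ \prod_if_i(s_i)\cdot G\bigl(Lx(s)+Rz\bigr).
\]
Only selections with sketch $z$ contribute to the coefficient of $\xi^c\zeta^z$ in $P_z$, and for these we have $Lx(s)+Rz=Ax(s)$. This coefficient is therefore the number of accepted selections with weight $c$ and sketch $z$. It suffices to compute $P_z$ for every $z\in\mathcal Z$ and to add up these coefficients. From now on, $z$ is fixed.

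\head{Interpolation.} Assign the integers $1,\dots,K$ bijectively to the vertices of $Q$, and denote by $t_a$ the integer assigned to $a$. With a new variable $t$, define
\[
\phi_{ij}(t)=\prod_{a:\ (i,j)\text{ is $a$-long}}\Bigl(1-\frac t{t_a}\Bigr).
\]
Write $\ell_{u,i}(s_i)=(Lx_i(s_i))_u$. By Lemma~\ref{lem:local}(a), this is zero unless $\ham(i,o(u))\le\rho$. Now set
\begin{align}
y_u(s,t)&=(Rz)_u+\sum_{i\in Q}\phi_{i,o(u)}(t)\,\ell_{u,i}(s_i),\label{eq:y}\\
P(t)&=\sum_s\ \prod_if_i(s_i)\cdot G\bigl(y(s,t)\bigr).\notag
\end{align}
Since $\phi_{ij}(0)=1$, we have $P(0)=P_z$. By Lemma~\ref{lem:long}, every $y_u(s,t)$ has degree at most $\eta K$ in $t$. As $G$ is multilinear in $N$ variables, $P(t)$ has degree at most $\eta KN$.

Put $q=\lfloor\eta N\rfloor$, so that $\eta KN<K(q+1)$. By Hermite interpolation, applied separately to each monomial in $\xi$ and $\zeta$, we obtain $P(0)$ from the $K$ residues
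\[
P(t)\bmod(t-t_a)^{q+1},\qquad a\in Q .
\]

\head{Computing one residue.} Fix $a\in Q$, and call $\ham(a,i)$ the \emph{level} of $i$. A \emph{banded sum} is an expression
\begin{equation}\label{eq:banded}
\sum_s\ \prod_{i\in Q}f'_i(s_i)\prod_{j\in Q}g'_j(s)
\end{equation}
in which each $g'_j$ depends only on the choices of the senders whose level differs from that of $j$ by at most $w$.

\begin{lemma}\label{lem:expand}
Modulo $(t-t_a)^{q+1}$, the polynomial $P(t)$ is a sum of $2^{\Oh(N/h^7)}$ explicitly given banded sums. In each of them, $f'_i(s_i)$ is $f_i(s_i)$ times a polynomial in $t$, and $g'_j(s)$ is a polynomial in $t$. These polynomials in $t$ are computable in time $2^{\Oh(N/K)}N^{\Oh(1)}$.
\end{lemma}

\begin{proof}
Split~\eqref{eq:y} as $y_u=y'_u+y''_u$, where $y''_u$ consists of the terms for which $(i,o(u))$ is $a$-long. Each $y''_u$ is divisible by $t-t_a$. In~\eqref{eq:taylor}, all terms with $|I|>q$ therefore vanish modulo $(t-t_a)^{q+1}$. For the other terms we expand
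\[
\prod_{u\in I}y''_u=\sum_\iota\ \prod_{u\in I}\phi_{\iota(u),o(u)}(t)\,\ell_{u,\iota(u)}(s_{\iota(u)}),
\]
where $\iota$ ranges over the maps $I\to Q$ for which every pair $(\iota(u),o(u))$ is $a$-long. The number of pairs $(I,\iota)$ with $|I|\le q$ is at most $(e/\eta)^{\eta N}K^{\eta N}=2^{\Oh(N/h^7)}$.

Let $I_j$ be the set of positions in $I$ owned by $j$. Then $\partial_IG=\prod_j\partial_{I_j}\tilde g_j$. So the contribution of $(I,\iota)$ to $P(t)$ has the form~\eqref{eq:banded} with
\[
f'_i(s_i)=f_i(s_i)\prod_{u\in I:\ \iota(u)=i}\phi_{i,o(u)}(t)\,\ell_{u,i}(s_i),
\qquad
g'_j(s)=(\partial_{I_j}\tilde g_j)\bigl(y'(s,t)\bigr).
\]
The factor $g'_j$ involves only the values $y'_u$ with $o(u)=j$. These involve only senders $i$ for which $(i,j)$ is not $a$-long, so the sum is banded. The time bound holds because $\tilde g_j$ has $K\lambda=N/K$ variables.
\end{proof}

\begin{lemma}\label{lem:dp}
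A banded sum can be computed with $2^{\Oh(Bh^{-1/4}\log h)}K^{\Oh(1)}$ additions, multiplications, and evaluations of its factors.
\end{lemma}

\begin{proof}
Let $Q_l$ be the set of vertices of level $l$; it is empty unless $0\le l\le h$. For a tuple $\alpha$ of choices of the senders at levels $l-w,\dots,l+w$, let $T_l(\alpha)$ be the sum, over all choices of the senders at levels below $l-w$, of
\[
\prod_{i\text{ of level}\,\le\,l+w}f'_i\ \cdot\prod_{j\text{ of level}\,\le\,l}g'_j .
\]
This is well defined, since none of these factors depends on a sender above level $l+w$. The table $T_{-w-1}$ has the single entry $1$. For $-w\le l\le h$,
\[
T_l(\alpha)=\prod_{i\in Q_{l+w}}f'_i(\alpha_i)\prod_{j\in Q_l}g'_j(\alpha)\ \sum_{\alpha'}T_{l-1}(\alpha',\alpha^-),
\]
where $\alpha'$ ranges over the choices at level $l-w-1$, and $\alpha^-$ is $\alpha$ without level $l+w$. The banded sum equals $\sum_\alpha T_h(\alpha)$.

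Each step enumerates the choices on $2w+2$ levels, and each level contains at most $K/\sqrt h$ senders. This gives at most $2^{(2w+2)bK/\sqrt h}=2^{\Oh(Bh^{-1/4}\log h)}$ combinations.
\end{proof}

\head{Running time.} For each $z\in\mathcal Z$ and each $a\in Q$, we evaluate the banded sums of Lemma~\ref{lem:expand} by Lemma~\ref{lem:dp}, add them, and reduce modulo $(t-t_a)^{q+1}$. Then we interpolate. It remains to bound the cost of one arithmetic operation.

Every monomial in $\xi$ and $\zeta$ that occurs is a product of monomials $f_i(s_i)$ over a set of distinct senders. Its exponent of $\xi$ is at most $KW$. Its exponent vector of $\zeta$ is the image of a $0/1$ vector under $V$, and so lies in $\mathcal Z$. The degree in $t$ never exceeds $KN$. Each polynomial thus has at most $(KW+1)(KN+1)|\mathcal Z|$ terms.

Each polynomial in the dynamic program is a sum, over at most $2^B$ partial selections, of products with at most $K$ factors $f'_i$ and at most $K$ factors $g'_j$. The entries of $L$ and $R$ and the coefficients of the $\phi_{ij}$ have $K^{\Oh(1)}$ bits in total. The coefficients of all the factors can therefore be written over one common denominator using $N^{\Oh(1)}$ bits each. Hence every number in the computation has $(B+N)^{\Oh(1)}$ bits.

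Multiplying these bounds with~\eqref{eq:sketches} and the bounds of Lemmas~\ref{lem:expand} and~\ref{lem:dp}, we get a total running time of
\[
2^{\Oh(Bh^{-1/4}\log h\,+\,N/h^7\,+\,N/K)}\,(BNW)^{\Oh(1)}.
\]
Since $K\ge h^2$, this proves Theorem~\ref{thm:exchange}. \qed

\section{Set Cover, \texorpdfstring{$k$}{k}-Supplier and Euclidean \texorpdfstring{$k$}{k}-Means}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
With the $0/1$ distances described in Section~\ref{sec:intro}, a cover by at most $k$ sets exists exactly when the optimal cost is zero. We try all $k\le n$ and apply parts (i) and (ii) of Theorem~\ref{thm:main}. An instance whose sets have size $\Oh(\log n)$ has only $2^{\Oh(\log^2n)}$ distinct sets. After duplicates are removed, it is solved in time $2^{o(n)}$, which refutes the Log-Set Cover Conjecture.

The optimum of \textsc{$k$-supplier} is one of the at most $mn$ given distances. For each of them, we ask whether $k$ of the balls of that radius around the candidate centers cover all clients. This is an instance of \SC.
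\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:means}]
The best center for a nonempty cluster is its mean. The mean of $p$ input points has the form $v/p$ with $v\in\{-n\Lambda,\dots,n\Lambda\}^D$; this discretization is folklore (see~\cite{BFX}). To keep the common denominator small, we also guess the cluster sizes. They sum to $n$, so they take at most $\sqrt{2n}$ distinct values.

For each of the $2^{\Oh(\sqrt n\log n)}$ nonempty sets $\Sigma\subseteq[n]$ of size at most $\sqrt{2n}$, let $\Pi$ be the product of the elements of $\Sigma$, and put
\[
F=\bigl\{v/p:\ p\in\Sigma,\ v\in\{-n\Lambda,\dots,n\Lambda\}^D\bigr\},\qquad d(x,f)=\Pi^2\,\|x-f\|^2 .
\]
We have $m\le n(2n\Lambda+1)^D$. The distances are integers bounded by $W=\Pi^2D(2n\Lambda)^2$, where $\Pi\le n^{\sqrt{2n}}$. Hence $\log(mW)=o(n)$, and Theorem~\ref{thm:main}(ii) solves the instance in time $2^{o(n)}$.

Every set of centers obtained in this way is feasible for the continuous problem. When $\Sigma$ is the set of cluster sizes of an optimal clustering, $F$ contains the means of its clusters. The solution of least $k$-means cost over all $\Sigma$ is therefore optimal.
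\end{proof}

\begin{remark}
For arbitrary nonnegative rational distances, rounding gives a $(1+\gamma)$-approximation for \KMFL, for any rational $0<\gamma\le1$, in time $2^{\eps n}\gamma^{-\Oh(1)}$ times a polynomial in the input size whose degree depends on $\eps$. First test whether the optimum $\OPT$ is zero, which is an instance of \SC. Otherwise guess the largest distance $\Delta$ paid in an optimal solution, so that $0<\Delta\le\OPT$. Replace each distance $d\le\Delta$ by $\lceil nd/(\gamma\Delta)\rceil$, and each larger distance by $n\lceil n/\gamma\rceil+1$. An optimal solution of the rounded instance pays none of the larger distances, and its original cost is at most $\OPT+\gamma\Delta\le(1+\gamma)\OPT$.
\end{remark}

\end{document}
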